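\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Pol}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\allowdisplaybreaks

\title{Degree Growth of Input-Output LMI Tests\\ for a Chain of Coupled Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LMI tests of Shivakumar and Peet certify the $L_2$ gain and passivity of $n$ coupled PDEs using polynomials of degree $d$. We ask whether $d$ can stay fixed as $n$ grows, and answer this for the chain of diffusion equations on which those authors measured scalability. Their reaction rate, $\lambda=\pi^2/2$, turns out to be a threshold. For $0\le\lambda<\pi^2/2$, one degree gives the gain within $1\%$ for every $n$. For $\pi^2/2\le\lambda<\pi^2$, the bound of any fixed degree exceeds the true gain by a factor at least exponential in $n$, and the least degree giving a prescribed relative accuracy is $\Theta(\log n/\log\log n)$. At $\lambda=\pi^2/2$ the gain grows only as $\sqrt n$, and the chain with collocated output is passive for every $n$. Yet the least degree that proves passivity is again $\Theta(\log n/\log\log n)$. The lower bounds follow by showing that a certificate of degree $d$, for any $n$, also applies to an ODE in which the eigenvalue $\pi^2$ has been moved by $d^{-O(d)}$.
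\end{abstract}

\section{INTRODUCTION}
Models of transport and reaction among many species consist of many coupled Partial Differential Equations (PDEs). Shivakumar and Peet~\cite{SP} gave Linear Matrix Inequality (LMI) tests for the $L_2$ gain and passivity of such models. The size of these LMIs depends on the number of equations, $n$, and on a polynomial degree, $d$. In~\cite{SP}, accuracy was examined on systems with $n\le3$, where low degrees sufficed. Running time was examined for $n\le20$ on a different system, Example~3 of that paper:
\begin{align}
&\dot x_i(s,t)=\lambda x_i(s,t)+\sum_{j=1}^{i}\partial_s^2x_j(s,t)+w(t),\notag\\
&x_i(0,t)=x_i(1,t)=0,\quad x_i(s,0)=0,\quad 1\le i\le n,\label{eq:chain}
\end{align}
with $\lambda=\pi^2/2$. Here $w$ is a scalar. The system is exponentially stable for every $n$ when $\lambda<\pi^2$.

In this paper, we study accuracy and size together. We ask two questions about~\eqref{eq:chain}.
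\begin{enumerate}
\item \textbf{$L_2$ Gain:} Let $\gamma_n$ be the gain from $w$ to $y=\int_0^1x\,ds\in\R^n$, and let $\gamma_{n,d}$ be the best LMI bound of degree $d$. Does a fixed $d$ keep $\gamma_{n,d}/\gamma_n$ bounded?
\item \textbf{Passivity:} For the collocated output $y=\sum_i\int_0^1x_i\,ds$, does a fixed $d$ prove passivity for all $n$?
\end{enumerate}

Earlier work on accuracy considers one system at a time. For the operator parameterization of~\cite{SP} and its relatives, numerical evidence of accuracy appears in~\cite{Peet18,Peet21,JP}, and asymptotic accuracy for scalar parabolic equations was conjectured in~\cite{GP}. Legendre expansions yield LMIs for PDEs and integral inequalities in~\cite{BSG,FWGP}. For time-delay systems, Legendre-based conditions are known to become necessary at an explicit order~\cite{Baj1}, with supergeometric approximation rates~\cite{Baj2}. Lower bounds on degree are known for commutative Sum-of-Squares (SOS) proofs~\cite{Stengle,Grig,Henrion}, but they do not apply to integral operators with a free storage function. Growth of the true gain along a chain is the subject of string stability~\cite{SPH}. We know of no earlier result on how the conservatism of these PDE tests depends on $n$.

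Our answers are as follows. The tests are stated precisely in Definition~\ref{def:cert}; they use monomial bases and both of the weights $1$ and $s(1-s)$ from~\cite{Peet18}.

\begin{thm}\label{th:gain}
Consider~\eqref{eq:chain} with $0\le\lambda<\pi^2$.
\begin{enumerate}
\item[A)] For each $\varepsilon>0$ there is $d_0=d_0(\lambda,\varepsilon)$ such that, for all $n\ge1$ and $d\ge d_0$,
\[\gamma_{n,d}\le(1+\varepsilon)\exp\big(n\,d^{-d/50}\big)\,\gamma_n.\]
\item[B)] If $\lambda\ge\pi^2/2$, there is $C=C(\lambda)$ such that, for all $n\ge1$ and $d\ge2$,
\[\gamma_{n,d}\ge\exp\big(n\,d^{-Cd}-d^{C}\big)\,\gamma_n.\]
\item[C)] If $\lambda<\pi^2/2$, there is $d=d(\lambda)$ such that $\gamma_{n,d}\le1.01\,\gamma_n$ for all $n$.
\end{enumerate}
In particular, for fixed $\lambda\in[\pi^2/2,\pi^2)$ and $\varepsilon>0$, the least $d$ with $\gamma_{n,d}\le(1+\varepsilon)\gamma_n$ is $\Theta(\log n/\log\log n)$.
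\end{thm}

\begin{thm}\label{th:pass}
Let $0\le\lambda\le\pi^2/2$. With the collocated output, \eqref{eq:chain} is passive for every $n$. The least degree at which the passivity test is feasible is bounded in $n$ if $\lambda<\pi^2/2$, and is $\Theta(\log n/\log\log n)$ if $\lambda=\pi^2/2$.
\end{thm}

For the lower bounds, we evaluate a certificate on $\sin\pi s$ and then replace $\pi$ by a nearby number in the resulting formulas. Evaluating moment formulas at a forbidden parameter value is the idea behind Grigoriev's knapsack bound~\cite{Grig}. Here it produces a fictitious mode, slightly less stable than the true one. The main difficulty is that the single input does not excite this mode, so the storage function might be arbitrarily large on it. Theorem~\ref{th:transfer} excludes this, for any invertible diffusion matrix and with constants independent of $n$.

Section~\ref{sec:tests} defines the tests and Section~\ref{sec:true} computes the true gain. Section~\ref{sec:ode} proves Theorem~\ref{th:transfer}. Section~\ref{sec:pos} gives tools for constructing certificates, and Section~\ref{sec:main} proves the two theorems above.

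\section{Notation}
We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L_2^n[0,1]$, and $|\cdot|$ for the Euclidean norm. Let $X=(H^2\cap H_0^1)^n$, $g(s)=s(1-s)$ and $\psi_j=\sqrt2\sin j\pi s$. The polynomials of degree at most $N$ form the space $\Pol_N$, with orthogonal projection $\Pi_N$; we set $\Pol_{-1}=\{0\}$. Let $(Jx)(s)=\int_0^sx$, and let $K$ be the inverse of $-\partial_s^2$ with Dirichlet conditions. The vector of ones is $\one$ and the $n\times n$ lower shift matrix is $S$.

A Partial Integral (PI) operator of degree $d$ has the form
\begin{align*}
(Ux)(s)=M(s)x(s)&+\int_0^sN_1(s,\theta)x(\theta)\,d\theta\\
&+\int_s^1N_2(s,\theta)x(\theta)\,d\theta,
\end{align*}
where $M,N_1,N_2$ are matrix polynomials of total degree at most $d$. We call $M$ the multiplier, and write $|U|$ for the Euclidean norm of the list of coefficients. A product of operators of degrees $d_1$ and $d_2$ has degree $d_1+d_2+1$.

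Positive constants $c,C$ may change from line to line and never depend on $n$ or $d$. Expanding $gp$ in Legendre polynomials shows that
\begin{equation}\label{eq:coef}
\text{each coefficient of }p\in\Pol_N\text{ is at most }C^{N+1}\norm{\sqrt g\,p}
\end{equation}
in modulus.

\section{The LMI Tests}\label{sec:tests}
Consider, more generally, the system
\begin{equation}\label{eq:sys}
\dot x=\cA x+bw,\quad \cA x=\lambda x+Tx_{ss},\quad y=H\!\int_0^1\!x\,ds,
\end{equation}
with domain $X$ and constant $T\in\R^{n\times n}$, $b\in\R^n$ and $H$. The chain~\eqref{eq:chain} has $T=(I-S)^{-1}$ and $b=\one$, with $H=I$ for the gain and $H=\one^T$ for passivity.

\begin{defn}\label{def:cert}
A self-adjoint operator $\cP$ is \emph{$d$-SOS} if
\[\ip{x}{\cP x}=\norm{U_0x}^2+\norm{\sqrt g\,U_1x}^2\]
for PI operators $U_0,U_1$ of degree $d$. A quadratic form $F$ on $X\times\R$ is \emph{$d$-SOS} if
\[F(x,w)=\norm{u_0w+Z_0x_{ss}}^2+\norm{\sqrt g\,(u_1w+Z_1x_{ss})}^2\]
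for constant vectors $u_0,u_1$ and PI operators $Z_0,Z_1$ of degree $d$ with zero multiplier. Any number of rows is allowed.

A \emph{certificate of degree $d$} for the supply rate $\sigma$ is an operator $\cP$ such that $\cP-\epsilon I$, for some $\epsilon>0$, and
\[F_\cP(x,w):=\sigma(w,y)-2\ip{\cP x}{\cA x+bw}\]
are both $d$-SOS. For the gain, $\sigma=\gamma^2w^2-|y|^2$. For passivity, $\sigma=2yw$.
\end{defn}

These are the conditions of~\cite[Sec.~VII]{SP} with the Gram matrices written in factored form. We let $\gamma_{n,d}\in[\gamma_n,\infty]$ be the infimum of the certified values of $\gamma$. Our lower bounds remain valid if only one of the two weights is used.

Since $x=-Kx_{ss}$, a PI operator of degree $d$ applied to $x$ or $x_s$ is a PI operator of degree $d+3$ with zero multiplier applied to $x_{ss}$. We use this without further comment.

\section{The $L_2$ Gain of the Chain}\label{sec:true}
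Identify a vector in $\R^n$ with the first $n$ coefficients of a power series in $\zeta$. Then $T$ is multiplication by $(1-\zeta)^{-1}$, and
\begin{equation}\label{eq:gen}
(\mu+aT)^{-1}\one=\frac1{\mu+a-\mu\zeta}=\sum_{i\ge0}\frac{\mu^i\zeta^i}{(\mu+a)^{i+1}}.
\end{equation}
Let $a_j=j^2\pi^2$ and $r=\lambda/(\pi^2-\lambda)$.

\begin{lem}\label{lem:true}
If $\pi^2/2\le\lambda<\pi^2$, then for every $n$,
\[\Big|\gamma_n-\frac{8}{\pi^2(\pi^2-\lambda)}\Big(\sum_{i=0}^{n-1}r^{2i}\Big)^{1/2}\Big|\le0.0014.\]
If $0\le\lambda<\pi^2/2$, then $\gamma_n$ is nondecreasing with a finite limit $\gamma_\infty$, and
\[\sqrt{p_0/12}<1.008\,\gamma_\infty,\qquad p_0:=\sum_{j\ \mathrm{odd}}\frac{8}{a_j(a_j-2\lambda)}.\]
\end{lem}
\begin{proof}
Expansion in the $\psi_j$ gives the transfer function
\[G(z)=\sum_{j\ \mathrm{odd}}\frac8{a_j}(\mu+a_jT)^{-1}\one,\qquad\mu=z-\lambda.\]
For imaginary $z$ we have $|\mu+a|^2-|\mu|^2=a^2-2a\lambda$. So the vector~\eqref{eq:gen} has norm at most $(a^2-2a\lambda)^{-1/2}$ when $a>2\lambda$. As $\sum_{j\ \mathrm{odd}}8/a_j^2=1/12$, the terms with $j\ge3$ contribute at most
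$\frac{3}{\sqrt7}\big(\frac1{12}-\frac8{\pi^4}\big)<0.0014$.
If $\lambda\ge\pi^2/2$, each entry of the term $j=1$ has its largest modulus at $z=0$. This proves the first claim.

If $\lambda<\pi^2/2$, the term $j=1$ is also bounded uniformly in $n$. Increasing $n$ only appends outputs, so $\gamma_n$ is nondecreasing. Put $\omega_j=96/a_j^2$ and $u_j=1-2\lambda/a_j$ for odd $j$. Then $\sum\omega_j=1$, $0<u_j\le1$, and $u_j\ge8/9$ for $j\ge3$. Letting $n\to\infty$ in $|G(0)|^2$ gives
\begin{align*}
144\gamma_\infty^2&\ge\sum_{j,l}\frac{2\omega_j\omega_l}{u_j+u_l}\ge\frac{\omega_1^2}{u_1}+1-\omega_1^2\\
&\ge\omega_1\Big(\frac{\omega_1}{u_1}+\frac98(1-\omega_1)\Big)\ge12\,\omega_1p_0.
\end{align*}
Finally, $\omega_1^{-1/2}=\pi^2/\sqrt{96}<1.008$.
\end{proof}

At $\lambda=\pi^2/2$ we have $r=1$, so $\gamma_n$ is within $0.0014$ of $16\sqrt n/\pi^4$.

\section{Reduction of a Certificate to a Perturbed ODE}\label{sec:ode}
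In this section, we extract from a certificate for~\eqref{eq:sys} a Lyapunov matrix for $\dot\xi=(\lambda-k^2T)\xi$, where $k$ is close to $\pi$. Throughout the section $d\ge2$ and all constants are absolute.

\subsection{Replacing $\pi$ by a variable}
Consider quadratic forms $q(x)=\ip{x_{ss}}{Zx_{ss}}$ in a scalar function $x\in H^2\cap H_0^1$, with $Z$ a self-adjoint PI operator. The form determines the coefficients of $Z$, because $x_{ss}$ ranges over all of $L_2$.

If these coefficients are rational, integration by parts gives
\[q(\sin\pi s)=[q](\pi)\]
for a Laurent polynomial $[q]\in\Q[k,k^{-1}]$. This Laurent polynomial is unique, because $\pi$ is transcendental. Hence it depends $\Q$-linearly on the coefficients of $Z$, and we extend $q\mapsto[q]$ linearly to real coefficients.

For scalar PI operators $U$ and $h\in\{1,g\}$ we have
\begin{align}
[\ip{Ux}{x_{ss}}]&=-k^2[\ip{Ux}{x}],\qquad \big[(\textstyle\int x)^2\big]=4/k^2,\notag\\
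[\ip{Ux_{ss}}{hUx_{ss}}]&=k^4[\ip{Ux}{hUx}].\label{eq:rules}
\end{align}
Indeed, for rational $U$ these identities hold at $k=\pi$, hence for all $k$. Both sides are polynomial in the coefficients of $U$, so they hold for real $U$. The next lemma shows that positivity also survives a small change of $k$.

\begin{lem}\label{lem:ghost}
There is a constant $C_1$ such that, if $|k-\pi|\le d^{-C_1d}$, $h\in\{1,g\}$, and $U$ is a scalar PI operator of degree $d$, then
\[0\le[\ip{Ux}{hUx}](k)\le d^{C_1d}|U|^2.\]
\end{lem}
\begin{proof}
The function $U\sin\pi s$ is a linear combination of
\begin{equation}\label{eq:basis}
s^i,\quad s^i\sin\pi s,\quad s^i\cos\pi s,\qquad0\le i\le d.
\end{equation}
Its coefficient vector is $c_U(\pi)$, where $c_U(k)$ is linear in $U$ and has entries in $\Q[k^{-1}]$ for rational $U$. The Gram matrix of~\eqref{eq:basis} with weight $h$ is $G_h(\pi)$, where $G_h(k)$ also has entries in $\Q[k^{-1}]$. The argument used for~\eqref{eq:rules} gives
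\[[\ip{Ux}{hUx}](k)=c_U(k)^TG_h(k)c_U(k).\]

All these entries arise from at most $2d+3$ integrations by parts. Hence, for $3\le k\le4$, the norms of $G_h(k)$ and $G_h'(k)$ are at most $d^{Cd}$, and $|c_U(k)|\le d^{Cd}|U|$. By Lemma~\ref{lem:exp} in the Appendix, $G_h(\pi)\ge d^{-Cd}I$. Both inequalities follow when $C_1$ is large enough.
\end{proof}

\subsection{Recovering an operator from one function}
Let $\phi_m=K^m1\in\Pol_{2m}$. Split a scalar PI operator as $U=U^V+U^F$, where
\[(U^Fx)(s)=\int_0^1N_2(s,\theta)x(\theta)\,d\theta.\]
The Volterra part $U^V$ has multiplier $M$ and kernel $N_1-N_2$ on $\theta<s$. Set
\[m_0=(d+1)(d+2)/2,\qquad m_1=m_0+d+1.\]

\begin{lem}\label{lem:euler}
If $U$ is a scalar PI operator of degree $d$ and $m_0\le m\le m_1$, then
\begin{align}
|U^V|&\le e^{d^C}\norm{\sqrt g\,U\phi_m},\label{eq:volt}\\
|U|&\le e^{d^C}\Big(\norm{\sqrt g\,U\phi_m}+\sum_{i=0}^d\norm{\sqrt g\,Us^i}\Big).\label{eq:full}
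\end{align}
\end{lem}
\begin{proof}
We first show that $U^V\phi_m\in\Pol_d$ implies $U^V=0$.

We have $\phi_m=(-1)^mE_{2m}/(2m)!$, where $E_{2m}$ is the Euler polynomial. The generating function of the Euler polynomials is $2e^{sz}/(e^z+1)$. So the Laplace transform of the polynomial $\phi_m$ is the principal part at $z=0$ of
\[\Phi(z)=\frac{2(-1)^m}{z^{2m+1}(e^z+1)}.\]
Write $U^V=\sum u_{ij}s^iJ^j$, with $i\le d$ and $i+j\le d+1$. On Laplace transforms this acts as
\[\mathcal D=\sum u_{ij}(-\partial_z)^iz^{-j}.\]
Applied to a function holomorphic at $0$, the operator $\mathcal D$ creates a pole of order at most $d+1$. So if $U^V\phi_m\in\Pol_d$, then $\mathcal D\Phi$ has a pole of order at most $d+1$ at $0$. Therefore
\[z^{2m+d+2}(e^z+1)^{d+1}\mathcal D\Phi=\sum_{i=0}^{d+1}\sum_{j=0}^{d}c_{ij}z^ie^{jz}\]
vanishes at $0$ to order at least $2m+1$. The right side solves a constant-coefficient ODE of order $2m_0$, so it is identically zero. Thus $\mathcal D\Phi=0$.

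If $U^V\ne0$, the leading coefficient of $\mathcal D$ is a nonzero Laurent polynomial. It is nonzero at one of the infinitely many poles of $1/(e^z+1)$, and $\mathcal D\Phi$ has a pole there. This contradiction proves the claim.

The claim shows that two linear maps are injective. The first sends $U^V$ to the coefficients of degree greater than $d$ in $U^V\phi_m$; these are also coefficients of $U\phi_m$. The second sends $U$ to $(U\phi_m,U1,\dots,Us^d)$; here we also use that $U^F$ is determined by its action on $\Pol_d$.

In monomial bases, both maps are rational matrices of size at most $d^C$. Since $Ks^i=(s-s^{i+2})/((i+1)(i+2))$, their entries have numerators and a common denominator at most $e^{d^C}$. By Cramer's rule, they have left inverses of norm at most $e^{d^C}$, with a larger $C$. Now apply~\eqref{eq:coef}.
\end{proof}

\subsection{The perturbed Lyapunov inequality}
\begin{thm}\label{th:transfer}
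There is an absolute constant $C_2$ with the following property. Consider~\eqref{eq:sys} with $\lambda\ge1$, $T$ invertible, and any $n$, $b$ and $H$. Suppose that $d\ge2$ and that both $\cP$ and the form
\begin{equation}\label{eq:diss}
-2\ip{\cP x}{\cA x}-\big|H\textstyle\int x\big|^2
\end{equation}
are $d$-SOS. For $|k-\pi|\le d^{-C_1d}$, define a symmetric matrix $P_k$ by
\[\eta^TP_k\xi=[\ip{\cP(\xi x)}{\eta x}](k),\qquad\xi,\eta\in\R^n,\]
where $x$ is scalar. Let $A_k=\lambda I-k^2T$ and $\xi_m=T^{-m}b$. Then
\begin{gather}
P_k\ge0,\qquad P_kA_k+A_k^TP_k+4k^{-2}H^TH\le0,\label{eq:lyap}\\
\xi_{m_1}^TP_k\xi_{m_1}\le e^{d^{C_2}}\beta^2,\label{eq:size}
\end{gather}
where $\beta^2=\ip{\xi_1\phi_1}{\cP(\xi_1\phi_1)}$.
\end{thm}
\begin{proof}
Substitute the state $\xi x$ into the two SOS identities and apply $[\,\cdot\,](k)$. Each row of each square contributes a nonnegative number, by~\eqref{eq:rules} and Lemma~\ref{lem:ghost}. This gives~\eqref{eq:lyap}.

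To prove~\eqref{eq:size}, define seminorms on scalar functions $f\in L_2$ by
\[\nu_m(f)^2=\ip{\xi_mf}{\cP(\xi_mf)}=\sum_{U\in\mathcal U_m}\norm{\sqrt{h_U}\,Uf}^2.\]
Here $\mathcal U_m$ lists the rows of $f\mapsto U_0(\xi_mf)$ and $f\mapsto U_1(\xi_mf)$, and $h_U\in\{1,g\}$ is the corresponding weight. Each row is a scalar PI operator of degree $d$.

\emph{Step 1: a contraction.} The state $x=\xi_{m+1}Kf$ satisfies $\cA x=\lambda x-\xi_mf$. Since~\eqref{eq:diss} is nonnegative, $\lambda\ip{\cP x}{x}\le\ip{\cP x}{\xi_mf}$. The Cauchy--Schwarz inequality and $\lambda\ge1$ give
\begin{equation}\label{eq:contract}
\nu_{m+1}(Kf)\le\nu_m(f).
\end{equation}
In particular, $\nu_m(\phi_m)\le\beta$ for all $m\ge1$.

\emph{Step 2: functions with vanishing moments.} Let
\[B(m,i)=\sup\{\nu_m(f):f\perp\Pol_i,\ \norm f\le1\}.\]
If $f\perp\Pol_d$, then $Uf=U^Vf$ for every $U\in\mathcal U_m$. Square~\eqref{eq:volt}, sum over $\mathcal U_m$, and use $g\le h_U$. This yields
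\[B(m,d)\le e^{d^C}\beta,\qquad m_0\le m\le m_1.\]
The number of rows does not enter this estimate.

\emph{Step 3: removing the moment conditions.} Let $L_i$ be the orthonormal Legendre polynomials on $[0,1]$, with leading coefficients $\sqrt{2i+1}\binom{2i}{i}$. Since $K$ is self-adjoint and raises degrees by two, $KL_{i+2}\perp\Pol_{i-1}$. Comparing leading coefficients gives
\[|\ip{KL_{i+2}}{L_i}|=|\ip{L_{i+2}}{KL_i}|\ge c(i+2)^{-2}.\]
So for $0\le i\le d$, every $f\perp\Pol_{i-1}$ can be written as
\[f=\alpha KL_{i+2}+\chi,\qquad\chi\perp\Pol_i,\]
with $|\alpha|,\norm\chi\le Cd^2\norm f$. By~\eqref{eq:contract},
\[B(m+1,i-1)\le Cd^2\big(B(m,i)+B(m+1,i)\big).\]
Starting from Step~2 and applying this $d+1$ times, we obtain $B(m_1,-1)\le e^{d^C}\beta$.

\emph{Step 4: conclusion.} Step~3 bounds $\nu_{m_1}(s^i)$ for all $i$. By~\eqref{eq:full},
\[\sum_{U\in\mathcal U_{m_1}}|U|^2\le e^{d^C}\beta^2.\]
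The upper bound in Lemma~\ref{lem:ghost} now gives~\eqref{eq:size}.
\end{proof}

\section{Enforcing Positivity at Controlled Degree}\label{sec:pos}
We now collect the tools for the upper bounds. They combine Legendre projection, as in~\cite{BSG,FWGP}, with integration by parts against polynomial weights, as in~\cite{VAP}.

\begin{lem}\label{lem:bessel}
Let $R$ be a symmetric matrix and $q$ a quadratic form. If $\ip{x_s}{Rx_s}+q(w,\Pi_Nx_s)$ is nonnegative, then it is $(2N+3)$-SOS. Likewise, a nonnegative operator whose quadratic form is $\ip{x}{Rx}+q(\Pi_Nx)$ is $2N$-SOS.
\end{lem}
\begin{proof}
The first form is the sum of $\ip{(I-\Pi_N)x_s}{R(I-\Pi_N)x_s}$ and a form in $(w,\Pi_Nx_s)$. These arguments vary independently as $x$ ranges over $(H_0^1)^n$, in which $X$ is dense. So both parts are nonnegative. The first part is $\norm{R^{1/2}(I-\Pi_N)x_s}^2$, and the second is a finite sum of squares of linear functionals. The operator case is the same.
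\end{proof}

\begin{lem}\label{lem:poinc}
For scalar $v\in H_0^1$ with $\int v=0$, the form $\norm{v_s}^2-24\norm v^2$ is a fixed finite sum of terms
\[\int_0^1h\,(p_0v_s+p_1v+p_2Jv)^2\,ds,\]
with $h\in\{1,g\}$ and polynomials $p_0,p_1,p_2$.
\end{lem}
\begin{proof}
Let $u=Jv$, which vanishes at both endpoints. For smooth $\alpha,\beta$, integration by parts gives
\begin{gather*}
\norm{v_s-\alpha v-\beta u}^2=\norm{v_s}^2+\int(f_1v^2+f_2u^2),\\
f_1=\alpha^2+\alpha'+2\beta,\qquad f_2=\beta^2-(\beta'+\alpha\beta)'.
\end{gather*}
The function $W(\theta)=2-2\cos\theta-\theta\sin\theta$ is positive on $(0,2\pi)$. With $\theta=5s+1$, the choice
\[\alpha=5W'(\theta)/W(\theta),\qquad\beta=-25(1-\cos\theta)/W(\theta)\]
gives $f_1=-25$ and $f_2=0$. Approximate $\alpha$ and $\beta$ in $C^2$ by polynomials, so that $f_1\le-49/2$ and $f_2\le1/2$. Then
\begin{align*}
&\norm{v_s}^2-24\norm v^2=\norm{v_s-\alpha v-\beta u}^2+\tfrac12\big(\norm v^2-\norm u^2\big)\\
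&\qquad\qquad+\int\big((-f_1-\tfrac{49}2)v^2+(\tfrac12-f_2)u^2\big).
\end{align*}
Moreover, $\norm v^2-\norm u^2=\norm{v-(1-2s)u}^2+4\int gu^2$. Finally, by the Markov--Luk\'acs theorem~\cite{PR}, a polynomial nonnegative on $[0,1]$ equals $\sigma_0+g\sigma_1$ with $\sigma_0,\sigma_1$ sums of squares.
\end{proof}

\begin{lem}\label{lem:crit}
Let $R=R^T$, $\kappa\ge0$, $N\ge1$, and
\[F(x,w)=\ip{x_s}{Rx_s}-\kappa\norm x^2+q(w,\Pi_Nx_s)\]
with $q$ a quadratic form. If $F\ge\frac\kappa{24}\norm{(I-\Pi_N)x_s}^2$, then $F$ is $(2N+C)$-SOS for an absolute constant $C$.
\end{lem}
\begin{proof}
Let $v=J(I-\Pi_N)x_s$. Its components lie in $H_0^1$ and have mean zero. By Lemma~\ref{lem:poinc}, $F_1=\frac1{24}\norm{v_s}^2-\norm v^2$ is $(2N+C)$-SOS.

The polynomial $x-v=J\Pi_Nx_s$ has degree at most $N+1$. Hence
\[\norm x^2-\norm v^2=2\ip{x-v}{x}-\norm{x-v}^2\]
depends only on $\Pi_{N+2}x_s$. It follows that
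\[F-\kappa F_1=\ip{x_s}{(R-\tfrac\kappa{24}I)x_s}+\tilde q(w,\Pi_{N+2}x_s).\]
This is nonnegative by hypothesis, so Lemma~\ref{lem:bessel} applies.
\end{proof}

We also need a scaling of the chain. For $0<\rho\le1$ let
\[D=\mathrm{diag}(1,\rho,\dots,\rho^{n-1}),\quad T_\rho=DTD^{-1},\quad b_\rho=D\one.\]
Then $R_\rho:=T_\rho+T_\rho^T=I+[\rho^{|i-j|}]_{i,j}$, and
\begin{equation}\label{eq:R}
R_\rho\ge I+b_\rho b_\rho^T,\qquad R_\rho\ge\frac2{1+\rho}I.
\end{equation}
The second inequality holds because the Poisson kernel $\sum_j\rho^{|j|}e^{ij\theta}$ is at least $(1-\rho)/(1+\rho)$. The first is the Schur complement inequality for the top left entry of the positive semidefinite matrix $[\rho^{|i-j|}]$.

\section{Degree Bounds for $L_2$ Gain and Passivity}\label{sec:main}
In this section, we combine the preceding results to prove Theorems~\ref{th:gain} and~\ref{th:pass}. Constants may now depend on $\lambda$.

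\subsection{Lower bounds}
Let $\pi^2/2\le\lambda<\pi^2$. Choose $\delta=d^{-Cd}$ with $C$ so large that $\delta\le d^{-C_1d}$ and $\delta<(\pi^2-\lambda)/2$. Set
\[k^2=\pi^2-2\delta,\quad z=\delta/2,\quad\mu=z-\lambda,\quad\varrho=\frac{\mu}{\mu+k^2}.\]
Then $|k-\pi|\le\delta$ and $\varrho<0$. With $u=\delta/(\pi^2-\lambda)\ge\delta/5$, we have
\[|\varrho|\ge r\,\frac{1-u/2}{1-3u/2}\ge r(1+\delta/5).\]

Let $\xi(t)=e^{tA_k}\xi_{m_1}$. The matrix $A_k$ is Hurwitz. By~\eqref{eq:gen}, the Laplace transform $\hat\xi(z)$ is the series
\[\frac{(1-\zeta)^{m_1}}{(\mu+k^2)(1-\varrho\zeta)}.\]
For $n>m_1$, its last entry is $\varrho^{n-1}(1-1/\varrho)^{m_1}/(\mu+k^2)$. The sum of its entries is the same expression with $m_1-1$ in place of $m_1$. Since $1-1/\varrho>1$,
\begin{equation}\label{eq:grow}
\min\big(|\hat\xi(z)|,\,|\one^T\hat\xi(z)|\big)\ge c\,r^{n-1}e^{n\delta/6}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:gain}B]
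Let $\cP$ be a certificate of degree $d$ for $\gamma$. Setting $w=0$ shows that Theorem~\ref{th:transfer} applies with $H=I$. The state $x=\xi_1\phi_1$ satisfies $\cA x+b=\lambda x$, so $F_\cP(x,1)\ge0$ gives $2\lambda\beta^2\le\gamma^2$.

Integrating~\eqref{eq:lyap} along $\xi(t)$ and using~\eqref{eq:size}, we get
\[2z|\hat\xi(z)|^2\le\int_0^\infty|\xi(t)|^2dt\le e^{d^C}\gamma^2.\]
For $n>m_1$, \eqref{eq:grow} therefore gives $\gamma\ge e^{-d^C}r^{n-1}e^{n\delta/6}$. By Lemma~\ref{lem:true},
\[\gamma_n\le C\sqrt n\,r^{n-1}\le C\delta^{-1/2}e^{n\delta/12}r^{n-1}.\]
Dividing proves the bound, after enlarging $C$. For $n\le m_1$ the bound follows from $\gamma_{n,d}\ge\gamma_n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:pass}]
Let $\lambda=\pi^2/2$, and let $\cP$ be a passivity certificate of degree $d-1$. Theorem~\ref{th:transfer} applies at degree $d$, with $H=0$ in~\eqref{eq:diss}. At $x=\xi_1\phi_1$ the collocated output is $1/12$, so $F_\cP(x,1)\ge0$ gives $\beta^2\le1/(12\lambda)$.

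The form $F_\cP$ is nonnegative and affine in $w$. Hence $\cP\one=\one$, where $\one$ is regarded as a constant function. For $\xi\in\R^n$ and scalar $x$, put $\tilde x=\xi x-\frac1n\one(\one^T\xi)\int x$. Then
\[\ip{\tilde x}{\cP\tilde x}=\ip{\xi x}{\cP(\xi x)}-\tfrac1n(\one^T\xi)^2\big(\textstyle\int x\big)^2.\]
The left side is a weighted sum of squares of PI operators of degree $d$ applied to $x$. By Lemma~\ref{lem:ghost} and~\eqref{eq:rules},
\[(\one^T\xi)^2\le\tfrac14nk^2\,\xi^TP_k\xi.\]

By~\eqref{eq:lyap}, $\xi(t)^TP_k\xi(t)$ is nonincreasing. So~\eqref{eq:size} gives $|\one^T\xi(t)|\le\sqrt n\,e^{d^C}$ for all $t$. Comparing with~\eqref{eq:grow}, either $n\le m_1$ or
\[c\,e^{n\delta/6}\le\sqrt n\,e^{d^C}/z.\]
In both cases $n\le d^{Cd}$ for a larger $C$. Thus $d\ge c\log n/\log\log n$ for large $n$.
\end{proof}

\subsection{Upper bounds}
\begin{proof}[Proof of Theorem~\ref{th:gain}A]
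\emph{Step 1: scaling.} Let
\[\delta=d^{-d/40},\quad\rho_0=1/\max(1,r),\quad\rho=(1-\delta)\rho_0,\]
and $\Gamma=(1-\delta)^{-n}\gamma_n$. Replace $x$ by $Dx$ and $y$ by $y/\Gamma$. This does not change the degree of a certificate. The result is~\eqref{eq:sys} with data $T_\rho$, $b_\rho$ and $H=D^{-1}/\Gamma$, and its gain is at most $1$.

We have $\norm{T_\rho},|b_\rho|\le1/\delta$, and $\norm H\le C$ by Lemma~\ref{lem:true}. Since $\pi^2/(1+\rho_0)\ge\lambda$, \eqref{eq:R} gives
\begin{equation}\label{eq:margin}
\pi^2R_\rho-2\lambda I\ge c\delta I.
\end{equation}
For large $d$ we have $(1-\delta)^{-n}\le\exp(nd^{-d/50})$. So it suffices to certify the gain $1+\varepsilon$ for the scaled system.

\emph{Step 2: high modes.} Fix a large integer $\ell$ and let $\eta=1/(\pi\ell)$. Write $x=x^-+x^+$, where $x^-$ is the projection onto $\psi_1,\dots,\psi_\ell$, and split $y=y^-+y^+$ accordingly. Below, constants in $O(\cdot)$ depend only on $\lambda$, while $C_\ell$ may also depend on $\ell$.

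Functions $f$ in the span of the high modes satisfy $|\int f|\le\norm f\le\eta\norm{f_s}$. Hence $|y^+|\le C\eta\norm{x_s^+}$. The first inequality in~\eqref{eq:R} gives
\[-2\ip{x^+}{\cA x^++b_\rho w}\ge(1-2\lambda\eta^2)\norm{x^+_s}^2-\eta^2w^2.\]
So the gain from $w$ to $y^+$ is $O(\eta^2)$, and the gain from $w$ to $y^-$ is at most $1+O(\eta^2)$.

\emph{Step 3: low modes.} The coefficients $\xi\in\R^{n\ell}$ of $x^-$ obey an ODE
\[\dot\xi=A_-\xi+B_-w,\qquad y^-=H_-\xi,\]
with $\norm{A_-}\le C_\ell/\delta$, $|B_-|\le1/\delta$ and $\norm{H_-}\le C$. By~\eqref{eq:margin}, $A_-+A_-^T\le-c\delta I$. So the resolvent of $A_-$ is $O(1/\delta)$ on the imaginary axis.

Let $\theta=\eta\delta^2$. Adding an input term $\theta v$, with $v\in\R^{n\ell}$, and an output $\theta\xi$ changes the gain by $O(\eta)$. By the bounded-real lemma~\cite{Boyd}, there is $Y\ge0$ with
\begin{align*}
2\xi^TY(A_-\xi+B_-w+\theta v)&+|y^-|^2+\theta^2|\xi|^2\\
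&\le(1+O(\eta))(w^2+|v|^2).
\end{align*}
Taking $w=0$ and $\theta v=\xi-A_-\xi$ shows that $\norm Y\le C_\ell\delta^{-6}$.

Let $\cP_*$ act as $(1+\eta)Y$ on the low modes and as $I$ on the high modes. Use $|y|^2\le(1+\eta)|y^-|^2+(1+1/\eta)|y^+|^2$. For a suitable $\gamma=1+O(\eta)$, we obtain
\begin{equation}\label{eq:Fstar}
F_{\cP_*}\ge\theta^2(w^2+|\xi|^2)+(1-O(\eta))\norm{x_s^+}^2.
\end{equation}
Fix $\ell=\ell(\lambda,\varepsilon)$ so that $\gamma\le1+\varepsilon$ and the last coefficient is at least $0.9$.

\emph{Step 4: polynomial approximation.} We can write
\[\cP_*=I+\sum_{j,l\le\ell}Y_{jl}\,\psi_j\ip{\psi_l}{\cdot},\qquad\norm{Y_{jl}}\le C_\ell\delta^{-6},\]
with $n\times n$ matrices $Y_{jl}$. Let $N=\lfloor d/3\rfloor$. Define $\cP$ by replacing each $\psi_j$ with the polynomial $J\Pi_N\psi_j'$, which vanishes at both endpoints. By Taylor's theorem, the $H^1$ error is at most $\tau=C_\ell^N/N!$. After one integration by parts,
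\[|F_\cP-F_{\cP_*}|\le C_\ell\delta^{-7}\tau\,\big(w^2+|\xi|^2+\norm{x_s^+}^2\big).\]
Also, $\norm{(I-\Pi_{N+2})x_s}\le\norm{x_s^+}+C_\ell\tau|\xi|$.

Now $\tau/\delta^{11}\to0$ as $d\to\infty$, and $2\lambda/24<0.83$. So for $d\ge d_0(\lambda,\varepsilon)$, \eqref{eq:Fstar} gives
\[F_\cP\ge\tfrac{2\lambda}{24}\norm{(I-\Pi_{N+2})x_s}^2+\epsilon_0\norm{x_s}^2\]
with some $\epsilon_0>0$. Apply Lemma~\ref{lem:crit} with $R=R_\rho$, $\kappa=2\lambda$, and $N+2$ in place of $N$. After increasing $d_0$, it shows that $F_\cP$ is $d$-SOS.

The term $\epsilon_0\norm{x_s}^2$ also gives $\ip{(\cP-\epsilon I)x}{\cA x}\le0$ for small $\epsilon>0$. Integrating along the exponentially decaying solutions of $\dot x=\cA x$ yields $\cP-\epsilon I\ge0$. By Lemma~\ref{lem:bessel}, $\cP-\epsilon I$ is $d$-SOS.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gain}C]
By Lemma~\ref{lem:true}, we can choose $p>p_0$ with $\gamma:=\sqrt{p/12}<1.008\,\gamma_\infty$. Take $\cP=pI$. Since $T+T^T=I+\one\one^T$,
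\begin{gather*}
\tfrac1pF_\cP=\norm{\one^Tx_s-(\tfrac12-s)w}^2+\sum_{i=1}^nF_0(x_i),\\
F_0(f)=\norm{f_s}^2-2\lambda\norm f^2-\tfrac1p\big(\textstyle\int f\big)^2.
\end{gather*}
The first term is SOS of fixed degree by Lemma~\ref{lem:bessel}.

The form $F_0$ is coercive on $H_0^1$, because $2\lambda<\pi^2$ and $p>p_0=\ip{1}{(-\partial_s^2-2\lambda)^{-1}1}$. With $v=J(I-\Pi_N)f_s$,
\[F_0(f)=F_0(f-v)+\norm{v_s}^2-2\lambda\big(2\ip{f-v}{v}+\norm v^2\big).\]
Since $J$ is compact, $\norm v\le o(1)\norm{v_s}$ as $N\to\infty$. So $F_0(f)\ge\frac12\norm{v_s}^2$ for large $N$, and Lemma~\ref{lem:crit} shows that $F_0$ is SOS.

Thus a single degree certifies $\gamma$ for every $n$. As $\gamma_n\to\gamma_\infty$, we have $\gamma\le1.01\gamma_n$ for all but finitely many $n$. Part A covers the remaining values of $n$.
\end{proof}

The last assertion of Theorem~\ref{th:gain} follows from A and B, since each changes regime when $d\log d$ is of order $\log n$.

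\begin{proof}[Proof of the remaining claims of Theorem~\ref{th:pass}]
For the passivity supply rate and $\cP=I$,
\[F_I=\norm{\one^Tx_s}^2+\norm{x_s}^2-2\lambda\norm x^2.\]
This is nonnegative for $\lambda\le\pi^2/2$ by Wirtinger's inequality, so the chain is passive. If $\lambda<\pi^2/2$, the form $F_0$ above shows that $F_I$ is SOS at a degree independent of $n$.

Now let $\lambda=\pi^2/2$. The polynomial $\chi=g(1-5g)$ vanishes at both endpoints and satisfies
\[\int\chi=0,\qquad\int\chi\sin\pi s=24(\pi^2-10)/\pi^5\ne0.\]
Take $\rho=n/(n+1)$, so that $e^{-1}I\le D\le I$, and let
\[\cP=I+\alpha D^2\chi\ip{\chi}{\cdot},\qquad\alpha>0,\]
where the inner product is taken componentwise. Then $\cP-\frac12I$ is $4$-SOS and $\cP\one=\one$. Hence
\[F_\cP=F_I-2\alpha\ip{\chi}{x}^TD^2\ip{\chi}{\cA x}.\]

Write $x=\xi\psi_1+x^+$ with $x^+\perp\psi_1$. Then $F_I\ge\frac34\norm{x_s^+}^2$. By~\eqref{eq:R}, $\pi^2R_\rho-2\lambda I\ge\frac{\pi^2}{2n+1}I$. Since $\norm T\le n$,
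\begin{align*}
-2\ip{\chi}{x}^TD^2\ip{\chi}{\cA x}&\ge\tfrac cn|\xi|^2-Cn\norm{x_s^+}\big(|\xi|+\norm{x_s^+}\big)\\
&\ge\tfrac c{2n}|\xi|^2-Cn^3\norm{x_s^+}^2.
\end{align*}
Choosing $\alpha$ to be a small constant times $n^{-3}$ gives
\[F_\cP\ge\tfrac12\norm{x_s^+}^2+cn^{-4}|\xi|^2.\]

Finally, $\norm{(I-\Pi_N)x_s}\le\norm{x_s^+}+(C^N/N!)|\xi|$ and $\pi^2/24<1/2$. So Lemma~\ref{lem:crit} applies once $N\ge5$ and $C^N/N!\le cn^{-2}$. This holds for some $N=O(\log n/\log\log n)$.
\end{proof}

\section{CONCLUSIONS}
We have determined, up to constant factors, how the degree of the tests of~\cite{SP} must grow with the length of the chain~\eqref{eq:chain}. For $0\le\lambda<\pi^2/2$, a fixed degree proves passivity and gives $1\%$ accuracy in the gain. At $\lambda=\pi^2/2$, every fixed degree eventually fails to prove passivity, and its gain bound grows at least exponentially while the true gain grows as $\sqrt n$. A degree of order $\log n/\log\log n$ is necessary and sufficient to remove both effects.

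The results are asymptotic and the constants have not been optimized. They do not conflict with the computations in~\cite{SP}, where $n\le20$. We leave open the leading constant in the degree, and whether $1.01$ in Theorem~\ref{th:gain}C can be replaced by any number greater than one.

\begin{thebibliography}{99}
\bibitem{SP} S. Shivakumar and M. M. Peet, ``Computing input-output properties of coupled linear PDE systems,'' arXiv preprint, Dec. 2018.
\bibitem{Peet18} M. M. Peet, ``A new state-space representation for coupled PDEs and scalable Lyapunov stability analysis in the SOS framework,'' arXiv:1803.07290.
\bibitem{Peet21} M. M. Peet, ``A partial integral equation (PIE) representation of coupled linear PDEs and scalable stability analysis using LMIs,'' arXiv:1812.06794.
\bibitem{JP} D. S. Jagt and M. M. Peet, ``$L_2$-gain analysis of coupled linear 2D PDEs using linear PI inequalities,'' arXiv:2203.15257.
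\bibitem{GP} A. Gahlawat and M. M. Peet, ``A convex sum-of-squares approach to analysis, state feedback and output feedback control of parabolic PDEs,'' arXiv:1507.05888.
\bibitem{BSG} L. Baudouin, A. Seuret, and F. Gouaisbaut, ``Stability analysis of a system coupled to a heat equation,'' arXiv:1707.07967.
\bibitem{FWGP} G. Fantuzzi, A. Wynn, P. Goulart, and A. Papachristodoulou, ``Optimization with affine homogeneous quadratic integral inequality constraints,'' arXiv:1607.04210.
\bibitem{Baj1} M. Bajodek, A. Seuret, and F. Gouaisbaut, ``On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation,'' arXiv:2207.08423.
\bibitem{Baj2} M. Bajodek, F. Gouaisbaut, and A. Seuret, ``Necessary and sufficient stability condition for time-delay systems arising from Legendre approximation,'' arXiv:2205.03102.
\bibitem{Stengle} G. Stengle, ``Complexity estimates for the Schm\"udgen Positivstellensatz,'' \emph{J. Complexity}, vol. 12, 1996.
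\bibitem{Grig} D. Grigoriev, ``Complexity of Positivstellensatz proofs for the knapsack,'' \emph{Computational Complexity}, vol. 10, 2001.
\bibitem{Henrion} D. Henrion, ``Solving Stengle's example in rational arithmetic: exact values of the moment-SOS relaxations,'' arXiv:2512.19141.
\bibitem{SPH} P. Seiler, A. Pant, and K. Hedrick, ``Disturbance propagation in vehicle strings,'' \emph{IEEE Trans. Automatic Control}, vol. 49, 2004.
\bibitem{VAP} G. Valmorbida, M. Ahmadi, and A. Papachristodoulou, ``Stability analysis for a class of partial differential equations via semidefinite programming,'' \emph{IEEE Trans. Automatic Control}, vol. 61, 2016.
\bibitem{PR} V. Powers and B. Reznick, ``Polynomials that are positive on an interval,'' \emph{Trans. Amer. Math. Soc.}, vol. 352, 2000.
\bibitem{Boyd} S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
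\end{thebibliography}

\appendix
The following estimate was used in Lemma~\ref{lem:ghost}. Bounds of this type for exponential polynomials are classical, going back to Tur\'an. We include a short proof.

\begin{lem}\label{lem:exp}
Let $d\ge2$ and $f=p_0+p_+e^{i\pi s}+p_-e^{-i\pi s}$, where $p_0,p_\pm$ are complex polynomials of degree at most $d$. Then every coefficient of $p_0,p_\pm$ has modulus at most $d^{Cd}\norm{\sqrt g\,f}$, with $C$ absolute.
\end{lem}
\begin{proof}
Let $N=3d+3$ and $\omega=\max_{j<N}|f^{(j)}(0)|$. The Laplace transform of $f$ is
\[\sum_{j\ge0}\frac{f^{(j)}(0)}{z^{j+1}}=\frac{Q(z)}{\Delta(z)},\qquad\Delta=(z^3+\pi^2z)^{d+1}.\]
The polynomial $Q$ is the polynomial part of $\Delta$ times the first $N$ terms of the series. So its coefficients are at most $C^d\omega$.

Cauchy's formula on the unit circles about $0$ and $\pm i\pi$ bounds the coefficients of $p_0,p_\pm$ by $C^d\omega$. On the circle $|z|=5$, it gives $|f^{(j)}(0)|\le5^jC^d\omega$ for all $j$.

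Hence the Taylor polynomial of $f$ of degree $2N$ differs from $f$ on $[0,1]$ by at most $C^d\omega/(2N)!$. It also has a coefficient of modulus at least $\omega/N!$. By~\eqref{eq:coef},
\[\norm{\sqrt g\,f}\ge\omega\Big(\frac{C^{-d}}{N!}-\frac{C^d}{(2N)!}\Big).\]
Since $(2N)!\ge(N!)^2$, this proves the lemma for large $d$. The finitely many remaining values of $d$ follow from linear independence.
\end{proof}

\end{document}
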